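# Tight Convergence Bounds for Dynamical Distance Learning under Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical distance learning alternates between measuring how long a policy takes to reach a goal and training a new policy to minimize the sum of those times along its trajectory. Under deterministic dynamics, this procedure is known to converge to shortest paths. We determine how many rounds it takes. Our setting is a finite deterministic MDP with unit step costs, exact policy optimization, and an initial policy that reaches the goal from every state. With exact distances and no discounting, the worst case over $n$-state MDPs is $\log_2 n+\log_2\log_2 n+O(1)$ rounds, and two actions per state suffice for the lower bound. Greedy use of the same distances can take linearly many rounds. With discount $\gamma$ and initial distances at most $T$, the worst case is $\Theta(\log T+(1-\gamma)T)$, uniformly in $\gamma$. Finally, if distances are overestimated by at most a factor $\rho$, the undiscounted procedure comes within a factor $\rho^2$ of shortest paths in the long run, and no smaller factor can be guaranteed.

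## 1 Introduction

A goal-reaching agent can supply its own shaped reward by learning how far each state is from the goal. Dynamical distance learning (DDL; Hartikainen et al., 2020) does this by regressing on the number of steps that the current policy takes. The resulting distance could be used as a value function, with the agent moving to the neighbor that appears closest. DDL instead charges the distance as a cost at every step. Hartikainen et al. prove that, under deterministic dynamics, this cumulative objective never lengthens a path and stops improving only at shortest paths. They give no rate. They also observe that it outperforms the greedy rule in deterministic environments, and leave the reason open.

In this paper, we study three questions about the idealized iteration that they analyze: **(1)** How many rounds does it need? **(2)** How does the answer depend on the discount factor? **(3)** What survives when the distances are inaccurate?

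For finite deterministic MDPs, we answer each question with matching upper and lower bounds. Without discounting, one round reduces the worst ratio of policy distance to true distance to at most its square root. This gives convergence in $\lceil\log_2(n\ln n)\rceil$ rounds on $n$ states, exponentially fewer than the greedy rule needs in the worst case. Our main result is a construction showing that this bound cannot be improved by more than an additive constant. Discounting adds a number of rounds proportional to the initial path length divided by the effective horizon. Multiplicative errors can stop the greedy rule from reaching the goal at all, whereas undiscounted DDL loses only a bounded factor, which we determine exactly.

## 2 Related Work

The closest result is Theorem 1 of Hartikainen et al. (2020), described above. Their proof evaluates the cumulative objective along a policy's own trajectory as a triangular sum, and our upper bounds start from the same observation. We are not aware of an earlier rate or iteration lower bound for DDL.

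The greedy rule is Howard's policy iteration, whose complexity has been studied extensively (Scherrer, 2016). With general rewards, it can take exponentially many iterations even on deterministic MDPs (Zhong & Ye, 2026). Closer to DDL is the $\kappa$-greedy policy iteration of Efroni et al. (2018), which solves a surrogate MDP whose reward mixes the true reward with the current value. For a problem with discount $\lambda$, they prove contraction with coefficient $(1-\kappa)\lambda/(1-\kappa\lambda)$. DDL omits the true reward, and it evaluates undiscounted distances, for which this coefficient would equal one.

Another line of work learns distances between all pairs of states (Kaelbling, 1993). Sub-goal trees (Jurgenson et al., 2020) obtain a logarithmic number of updates by composing such distances. DDL, as we show, obtains one from distances to a single goal. Graph search with inaccurate distance predictions is studied by Banerjee et al. (2023) and DePavia et al. (2024). There the predictions are fixed estimates of true distances, while ours estimate the distances of a policy that they in turn modify. Temporal distances under stochastic dynamics raise further difficulties (Myers et al., 2024), which we do not address.

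## 3 Preliminaries

We consider deterministic MDPs with $n$ states, including an absorbing goal $g$. Policies are stationary and deterministic. A policy is *proper* if it reaches $g$ from every state. We write $d^\pi(s)$ for the number of steps that $\pi$ takes from $s$ to $g$, and $d^*(s)$ for the smallest possible number.

A *run* with discount $\gamma\in(0,1]$ is a sequence $\pi_0,\pi_1,\dots$ in which $\pi_0$ is proper and, with $d_k=d^{\pi_k}$, the policy $\pi_{k+1}$ minimizes

$$\sum_{t\ge1}\gamma^{t-1}d_k(s_t)\tag{1}$$

from every initial state $s_0$. Ties may be broken arbitrarily. The minimizers are those of the DDL objective $\sum_{t\ge0}\gamma^td_k(s_t)$, whose first term does not depend on the policy. The *greedy rule* minimizes $d_k(s_1)$ instead. The *duration* of a run is the least $k$ with $d_k=d^*$, and the *stretch* of $\pi_k$ is

$$\alpha_k=\max_{s\ne g}\ d_k(s)/d^*(s).$$

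We write $H=1/(1-\gamma)$ for the effective horizon. An $m$-step trajectory that is charged its own distances costs

$$\Phi(m)=\sum_{t=1}^m\gamma^{t-1}(m-t).$$

This function satisfies

$$\Phi(m+1)=m+\gamma\Phi(m),\qquad \Phi(m+1)-\Phi(m)=h(m):=\sum_{t=0}^{m-1}\gamma^t.\tag{2}$$

It is therefore convex, unbounded, and strictly increasing on the positive integers. When $\gamma=1$, we have $\Phi(m)=m(m-1)/2$, and for $m,j,c\ge1$,

$$\Phi(m)\le c^2\Phi(j)\quad\Longrightarrow\quad m\le cj.\tag{3}$$

Indeed, $m>cj$ would give $m(m-1)>cj(cj-1)\ge c^2j(j-1)$.

## 4 Convergence with Exact Distances

In this section, we state our results for questions (1) and (2) and explain the ideas behind them. Appendix A proves the upper bounds, and Appendices B–D prove the lower bounds.

### 4.1 Policy Improvement

Take $\gamma=1$ and a state at true distance $j$. Its shortest path costs at most $\alpha_k\Phi(j)$. If the next policy takes $m$ steps, its path costs at least $\Phi(m)$. Both costs are quadratic in the length, so $m\le\sqrt{\alpha_k}\,j$. The resulting bound on the duration is essentially exact.

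**Theorem 1.** *Let $n\ge3$ and $1-n^{-3}\le\gamma\le1$.*

1. *Every run on an $n$-state deterministic MDP satisfies $\alpha_{k+1}\le\sqrt{\alpha_k}$ and has duration at most $\lceil\log_2(n\ln n)\rceil$.*
2. *Some $n$-state deterministic MDP with at most two actions per state has a proper policy from which every run has duration at least $\log_2(n\ln n)-C$. Here $C$ is an absolute constant.*

### 4.2 Delaying Convergence

Offering the agent many detours does not by itself slow it down, since it can select the best one immediately. Each detour must become attractive in a prescribed round. We arrange this with a family of corridors, in which corridor $m$ acquires its true distances in round $m$. Later corridors route through it in round $m+1$ and abandon it in the following round.

Using $K$ corridors of equal length to delay $K$ rounds would lose the second-order term in Theorem 1. We avoid this loss by making the early corridors geometrically shorter. To first order, a round replaces the excess length $f(x)$ at true distance $x$ by the average $x^{-1}\int_0^xf$. This classical operator multiplies $x$ by $1/2$ and $x^2$ by $1/3$. An excess shaped like $x-x^2/X$ thus halves its slope in each round, while the interval on which it is positive widens by a factor $3/2$. Appendix C makes this rigorous for the nonlinear, integer-valued update.

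### 4.3 Discounting and the Greedy Rule

A discounted objective reacts only weakly to improvements that are many horizons away. The next theorem gives the cost of this effect.

**Theorem 2.** *Let $\gamma\in(0,1]$ and let $T\ge3$ be an integer.*

1. *On any finite deterministic MDP, every run with $\max_s d_0(s)\le T$ has duration at most $2\log_2T+2(1-\gamma)T+1$.*
2. *Some deterministic MDP with $O(T^2)$ states has a proper policy with $\max_sd_0(s)\le T$ from which every run has duration at least $c\,(\log_2T+(1-\gamma)T)$. Here $c>0$ is an absolute constant.*

The number of actions in part 2 is not bounded by a constant. A reversible two-action example gives the term $(1-\gamma)T$ up to a logarithmic factor, and also covers the greedy rule.

**Proposition 3.** *On a ring of $n\ge3$ states, where the agent may move to either neighbor, there is a proper policy from which the greedy rule needs at least $\lfloor(n-1)/2\rfloor$ rounds. From the same policy, every run with $\gamma<1$ needs at least $\lfloor(n-1)/2\rfloor/(1+2H\ln n)$ rounds.*

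Since $d_0<n$, it follows that the worst-case duration on $n$ states is polylogarithmic exactly when $H\ge n/\mathrm{polylog}(n)$.

## 5 Convergence with Inexact Distances

We now turn to question (3). In a *$\rho$-approximate run*, the function $d_k$ in (1) is replaced by an arbitrary $w_k$ with $d_k\le w_k\le\rho\,d_k$. The errors may change between rounds. Rescaling $w_k$ has no effect on the minimizers, so this also covers relative errors of $\pm\eta$, with $\rho=(1+\eta)/(1-\eta)$.

Any $\rho>1$ can defeat both the greedy rule and the objective with a fixed $\gamma<1$. Consider a path of length $m$ to the goal whose farthest state has a self-loop. Let the estimate be exact at that state and too large by a factor $\rho$ elsewhere. Looping forever costs $Hm$, and walking to the goal costs $\rho\Phi(m)\ge\rho H(m-H)$. The agent therefore loops if $m>\rho H/(\rho-1)$. The same calculation with $H=1$ applies to the greedy rule. The undiscounted objective behaves quite differently.

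**Theorem 4.** *Let $\gamma=1$ and $\rho>1$.*

1. *In every $\rho$-approximate run on a finite deterministic MDP, all policies are proper and $\alpha_{k+1}\le\rho\sqrt{\alpha_k}$. Hence $\alpha_k\le\rho^2\alpha_0^{2^{-k}}$.*
2. *For every $\beta<\rho^2$, some finite deterministic MDP has a $\rho$-approximate run of period two, with a unique minimizer in each round, in which $\alpha_k>\beta$ for all $k$.*

For any fixed $\delta>0$, the stretch is thus at most $(1+\delta)\rho^2$ after $\log_2\log_2n+O(1)$ rounds. The proof is in Appendix E.

## 6 Conclusion

We determined the worst-case number of rounds of exact DDL under deterministic dynamics, up to an additive constant without discounting and up to a constant factor, in terms of $T$, with it. The undiscounted cumulative objective has two provable advantages over the greedy rule: exponentially fewer rounds in the worst case, and a bounded loss under multiplicative errors.

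These results count rounds, each of which solves a planning problem over all states. They do not bound samples or computation, and they do not establish which mechanism is responsible for the gap seen in experiments. In terms of $n$ rather than $T$, our discounted bounds still differ by a logarithmic factor.

# Appendices

## A Upper Bounds with Exact Distances

The monotonicity statement in the next lemma is due to Hartikainen et al. (2020). Our proof also yields the quantitative inequality (4).

**Lemma 5.** *In a run, every policy is proper and $d_{k+1}\le d_k$. If $s=u_j,u_{j-1},\dots,u_0=g$ is a shortest path, then*

$$\Phi(d_{k+1}(s))\le\sum_{i=0}^{j-1}\gamma^{j-1-i}d_k(u_i).\tag{4}$$

*Proof.* Suppose that $\pi_k$ is proper, and let $J(s)$ be the minimum of (1) from $s$. Following $\pi_k$ shows that $J(s)\le\Phi(d_k(s))$.

If $\gamma=1$, finiteness of $J$ forces $\pi_{k+1}$ to be proper. If $\gamma<1$ and $\pi_{k+1}$ had a cycle avoiding $g$, a state $s$ minimizing $d_k$ on that cycle would satisfy $J(s)\ge Hd_k(s)>\Phi(d_k(s))$, a contradiction.

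We show by induction on $m=d_{k+1}(s)$ that $J(s)\ge\Phi(m)$ and $d_k(s)\ge m$. The case $m=0$ is trivial. Otherwise, let $s'$ be the successor of $s$ under $\pi_{k+1}$. Then

$$\Phi(d_k(s))\ge J(s)=d_k(s')+\gamma J(s')\ge m-1+\gamma\Phi(m-1)=\Phi(m),$$

which gives both claims. Finally, the right side of (4) is the cost of a path from $s$, so it is at least $J(s)$. ∎

**Lemma 6.** *If $1-\gamma\le n^{-3}$, every run with discount $\gamma$ on $n$ states is also a run with discount $1$.*

*Proof.* Under a proper policy, trajectories have fewer than $n$ steps, and each step is charged less than $n$. Since $1-\gamma^{t-1}\le(t-1)(1-\gamma)$, discounting lowers the cost of such a trajectory by an amount between $0$ and $(1-\gamma)n^3/2\le1/2$. Undiscounted costs are integers, and the minimizers of both objectives are proper. A discounted minimizer is therefore an undiscounted minimizer. ∎

It thus suffices to prove both parts of Theorem 1 for $\gamma=1$.

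**Proof of Theorem 1, part 1.** By (4), $\Phi(d_{k+1}(s))\le\alpha_k\Phi(d^*(s))$. Then (3) gives $\alpha_{k+1}\le\sqrt{\alpha_k}$. If $2^k\ge n\ln n$, we obtain

$$\alpha_k\le n^{2^{-k}}\le e^{1/n}<\frac n{n-1}.$$

As $d^*\le n-1$, each nonnegative integer $d_k(s)-d^*(s)$ is less than one. ∎

**Proof of Theorem 2, part 1.** Put $e_k=d_k-d^*$, $r=1/\gamma$, and $G(j)=\sum_{i=0}^{j-1}r^i$. Subtract $\Phi(j)$ from (4), use $\Phi(j+e)-\Phi(j)\ge h(j)e$, and multiply by $r^{j-1}$. This gives

$$G(j)\,e_{k+1}(s)\le\sum_{i=0}^{j-1}r^ie_k(u_i).\tag{5}$$

By induction, $e_k(s)=0$ whenever $d^*(s)\le k$. So $T$ rounds always suffice, which proves the claim for $\gamma\le1/2$.

Next, observe that

$$\sum_{i<j}r^iG(i)=\sum_{i'<i<j}r^{i+i'}\le G(j)^2/2.$$

Starting from $e_0(s)\le TG(d^*(s))$, inequality (5) therefore yields

$$e_k(s)\le2^{-k}TG(d^*(s))\le2^{-k}T^2r^T.$$

For $\gamma\in[1/2,1]$, convexity gives $\log_2r\le2(1-\gamma)$. Hence $e_k<1$ once $k>2\log_2T+2(1-\gamma)T$. ∎

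## B The Corridor Construction

In this appendix, $\gamma\in(0,1]$ is arbitrary. We define an update on integer sequences and then build an MDP on which DDL must carry it out.

A *profile* is a strictly increasing function $L:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ with $L(0)=0$. Its *excess* $L(j)-j$ is nonnegative and nondecreasing. We call $j$ a *jump* if $L(j)>L(j-1)+1$. At a jump, $L(j)>j$.

Given a profile $L$ and a finite set $P$ of positive integers, define the *$P$-successor* $L'$ as follows. Start with $L'(0)=V(0)=0$. For $j=1,2,\dots$, put

$$Q(j)=L(j-1)+\gamma V(j-1).$$

- If $j\in P$ and $\Phi(L'(j-1)+2)<Q(j)$, let $L'(j)$ be the largest integer with $\Phi(L'(j))<Q(j)$, and put $V(j)=\Phi(L'(j))$.
- Otherwise, put $L'(j)=L'(j-1)+1$ and $V(j)=Q(j)$.

Then $L'$ is a profile, and its jumps are exactly the indices in the first case. We also write

$$S(j)=\sum_{t=1}^j\gamma^{t-1}L(j-t).$$

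**Lemma 7.** *For all $j\ge1$ and $p\in P$:*

- *(a) $V(j)\le Q(j)\le S(j)\le\Phi(L(j))$, and the last inequality is strict if $L(j)>j$.*
- *(b) $L'(j)\le L(j)$, with strict inequality at jumps of $L'$.*
- *(c) $Q(j+1)>Q(j)$.*
- *(d) $S(p)\le\Phi(L'(p)+1)+\sum_{j\in P,\,j<p}\gamma^{p-j}h(L'(j))$.*

*Proof.* (a) The first inequality holds by construction. Since $S(1)=Q(1)=0$ and $S(j+1)=L(j)+\gamma S(j)$, we have

$$S(j)-Q(j)=\sum_{i=1}^{j-1}\gamma^{j-i}\bigl(Q(i)-V(i)\bigr)\ge0.\tag{6}$$

The last inequality follows term by term from $L(j-t)\le L(j)-t$. If $L(j)>j$, the term $t=j$ is strict.

(b) At a jump of $L'$, we have $\Phi(L'(j))<Q(j)\le\Phi(L(j))$. Elsewhere, induction gives $L'(j)\le L(j-1)+1\le L(j)$.

(c) If $j$ is a jump of $L'$, then (b) and (2) give

$$Q(j+1)>L'(j)+\gamma\Phi(L'(j))=\Phi(L'(j)+1)\ge Q(j).$$

Otherwise $Q(j+1)-Q(j)=L(j)-(1-\gamma)Q(j)$. This is positive because $(1-\gamma)Q(j)\le(1-\gamma)S(j)\le L(j-1)$.

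(d) For $j\in P$, both cases of the definition give $Q(j)\le\Phi(L'(j)+1)$. Thus $Q(j)-V(j)\le h(L'(j))$ at jumps, and the difference vanishes elsewhere. Substitute these bounds into (6). ∎

**Lemma 8.** *Let $P_0,\dots,P_K$ be finite sets of positive integers. Let $L_0$ be a profile whose jumps lie in $P_0$, and let $L_k$ be the $P_k$-successor of $L_{k-1}$ for $1\le k\le K$. For every integer $D\ge1$, there are an MDP, a proper policy $\pi_0$, and a state $s$ with $d^*(s)=D$ such that every run from $\pi_0$ satisfies*

$$d_k(s)=L_k(D)\qquad(0\le k\le K).$$

*With $B_k=L_k(\max(P_k\cup\{0\}))$, the MDP has at most $1+D+\sum_kB_k$ states, and $d_0\le L_0(\max\{D,B_0,\dots,B_K\})$. If the sets $P_k$ are pairwise disjoint, it has at most two actions per state.*

*Proof.*

**Part 1: the MDP.** There are corridors $m=0,\dots,K+1$. The state at height $j$ in corridor $m$ is $(m,j)$, and every $(m,0)$ is identified with $g$. For $j\ge1$, the actions at $(m,j)$ are:

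- *down*, which leads to $(m,j-1)$;
- *exit $l$*, for each $l<m$ such that $j$ is a jump of $L_l$, which leads to $(\max\{l-1,0\},\,L_l(j)-1)$.

Give corridor $K+1$ height $D$, and let $s=(K+1,D)$. Give each other corridor $m$ the height $\max\{B_l:0\le l\le K,\ \max\{l-1,0\}=m\}$, or zero if there is no such $l$. All exits then have valid targets, and the bounds on states and actions follow.

Exits decrease the corridor index, so there are no cycles outside $g$. No action lowers the height by more than one, so $d^*(m,j)=j$.

Let $\pi_k$ take exit $k$ wherever it is available and move down elsewhere. Its distances are

$$d_k(m,j)=\begin{cases}j,&m\le k,\\ L_k(j),&m>k.\end{cases}$$

This gives the bound on $d_0$. It remains to show that, for $1\le k\le K$, the policy $\pi_k$ is the unique minimizer for the costs $d_{k-1}$.

**Part 2: evaluating $\pi_k$.** Write $L=L_{k-1}$, and let $V,Q,S$ be the sequences from the update that produces $L_k$. Under the costs $d_{k-1}$, the policy $\pi_k$ pays

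$$J(m,j)=\begin{cases}\Phi(j),&m<k,\\ S(j),&m=k,\\ V(j),&m>k.\end{cases}$$

Moving to $(m',i)$ and then following $\pi_k$ consequently costs $\Phi(i+1)$ if $m'<k$, costs $S(i+1)$ if $m'=k$, and costs $Q(i+1)$ if $m'>k$. In particular, exit $l$ at height $j$ costs $\Phi(L_l(j))$ if $l\le k$, and at least $Q(L_l(j))$ if $l>k$.

**Part 3: all deviations are strictly worse.** There are four kinds of deviation at $(m,j)$. Recall that $L_l(j)>j$ wherever exit $l$ exists.

- *Exit $l$, with $m<k$.* It costs $\Phi(L_l(j))>\Phi(j)$.
- *Exit $l<k$, with $m\ge k$.* If $L(j)>j$, Lemma 7(a,b) gives $\Phi(L_l(j))\ge\Phi(L(j))>S(j)$. If $L(j)=j$, then $\Phi(L_l(j))>\Phi(j)\ge S(j)$. In both cases $S(j)\ge J(m,j)$.
- *Exit $l>k$, with $m>k$.* It costs at least $Q(L_l(j))>Q(j)\ge V(j)$, by Lemma 7(a,c).
- *Down, where exit $k$ exists.* It costs $Q(j)>V(j)$.

By Bellman's optimality criterion, $\pi_k$ is the unique minimizer. ∎

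## C Lower Bound without Discounting

We prove part 2 of Theorem 1, with $\gamma=1$. For each large $K$, we construct a two-action MDP with $O(2^K/K)$ states on which $\pi_K$ is still suboptimal.

**Part 1: parameters.** For $0\le k\le K$, put

$$a_k=\exp(K2^{-k}/5),\qquad\varepsilon_k=a_k-1\ge K2^{-k}/5.$$

Thus $a_{k-1}=a_k^2$ and $\varepsilon_{k-1}=2\varepsilon_k+\varepsilon_k^2$. Let $q_k$ be the least positive multiple of $K+1$ that is at least $1/\varepsilon_k$. Define

$$y_{-1}=0,\qquad y_k=\tfrac43y_{k-1}+5\sqrt{q_k},\qquad D=\lceil9y_K^2\rceil,\qquad X_k=3D\,(2/3)^{K-k}.$$

Since $q_k\le K+1+5\cdot2^k/K$ and $4/3<\sqrt2$,

$$y_K\le5\sum_{k=0}^K(4/3)^{K-k}\Bigl(\sqrt{K+1}+\sqrt{5\cdot2^k/K}\Bigr)=O\Bigl(\sqrt{2^K/K}\Bigr).$$

Hence $D=O(2^K/K)$. Let

$$P_k=\{q_ki^2+k:i=1,2,\dots\}\cap[1,X_k].$$

These sets lie in different residue classes modulo $K+1$, so they are disjoint. Set $L_0(j)=j+\lfloor\varepsilon_0p\rfloor$, where $p$ is the largest element of $P_0\cup\{0\}$ not exceeding $j$. Define $L_1,\dots,L_K$ as in Lemma 8, and write $f_k(j)=L_k(j)-j$.

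**Part 2: the number of states.** We have $L_k(j)\le a_kj$, by induction on $k$ and then on $j$. This is clear for $k=0$. For $k\ge1$, at a jump it follows from (3) and

$$\Phi(L_k(j))<S(j)\le a_{k-1}\Phi(j).$$

Elsewhere, $L_k$ increases by $1\le a_k$.

Using $K2^{-k}\le K-k+1/2$ and $2/3<e^{-2/5}$, we obtain

$$B_k\le a_kX_k\le3De^{1/10}e^{-(K-k)/5}.$$

The MDP of Lemma 8 therefore has $O(D)=O(2^K/K)$ states.

**Part 3: the excess persists.** We show by induction on $k$ that, for all integers $j\ge0$,

$$f_k(j)\ge\varepsilon_k\Bigl(j-y_k\sqrt j-\frac{j^2}{X_k}\Bigr).\tag{7}$$

Abbreviate $q=q_k$ and $\varepsilon=\varepsilon_k$. We first prove a stronger bound at each point $p=qi^2+k$ of $P_k$:

$$f_k(p)\ge\varepsilon\Bigl(p-\bigl(\tfrac43y_{k-1}+2\sqrt q\bigr)\sqrt p-\frac{p^2}{X_k}\Bigr).\tag{8}$$

Because $1/q\le\varepsilon$, we have

$$1\le i\le\sqrt{p/q}\le\varepsilon\sqrt{qp}.\tag{9}$$

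For $k=0$, inequality (8) follows from $f_0(p)\ge\varepsilon p-1$ and (9).

For $k\ge1$, put $m=L_k(p)$. There are $i-1$ elements of $P_k$ below $p$, so Lemma 7(d) gives

$$\Phi(p)+\sum_{j=0}^{p-1}f_{k-1}(j)=S(p)\le\Phi(m+1)+(i-1)m\le\Phi(m+i).$$

Let $z=f_k(p)+i$, so that $m+i=p+z$. We have $2(\Phi(p+z)-\Phi(p))\le2pz+z^2$. Apply (7) for $k-1$, together with $\sum_{j<p}\sqrt j\le\frac23p^{3/2}$, $\sum_{j<p}j^2\le p^3/3$, and $X_k=\frac32X_{k-1}$. This yields

$$2pz+z^2\ge2\sum_{j=0}^{p-1}f_{k-1}(j)\ge\varepsilon_{k-1}\,p\,u,\qquad u:=p-1-\tfrac43y_{k-1}\sqrt p-\frac{p^2}{X_k}.$$

If $u>0$, then $u\le p$ implies

$$\varepsilon_{k-1}pu=(2\varepsilon+\varepsilon^2)pu\ge2p(\varepsilon u)+(\varepsilon u)^2,$$

and so $z\ge\varepsilon u$. If $u\le0$, this conclusion is trivial. Therefore $f_k(p)\ge\varepsilon u-i$. Together with (9) and $1\le\sqrt{qp}$, this proves (8).

We now deduce (7). Its right side is nonpositive unless $y_k^2<j<X_k$, so assume that $j$ is in this range. Then $j>25q>q+k$, and $P_k$ has a largest element $p=qi^2+k$ not exceeding $j$. By maximality,

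$$j-p<q(2i+1)\le3qi\le3\sqrt{qj}.$$

Since $f_k(j)\ge f_k(p)$, substituting $j-3\sqrt{qj}\le p\le j$ into (8) gives (7).

**Part 4: conclusion.** We have $y_K\le\sqrt D/3$ and $X_K=3D$, so (7) gives $f_K(D)\ge\varepsilon_KD/3>0$. By Lemmas 5 and 8, every run has duration greater than $K$.

The MDP has at most $A2^K/K$ states, for an absolute constant $A$. Given a large $n$, take $K=\lfloor\log_2(n\ln n/A)\rfloor$. Then $K\ge\ln n$, so $A2^K/K\le n$. Add states with a single action leading to $g$ until there are exactly $n$. The finitely many remaining values of $n$ are covered by increasing $C$. ∎

## D Lower Bounds with Discounting

**Proof of Theorem 2, part 2.** We obtain the two terms from separate instances and use whichever instance is slower.

**Part 1: the linear term.** Let $\gamma<1$, $D=\lfloor T/3\rfloor$, and $b=\lceil H\rceil$. Let $K$ be the largest integer with $3bK<D$. Take $L_0(j)=j+\min\{j,D\}$ and $P_0=\{1,\dots,D\}$. For $k\ge1$, let $P_k$ consist of the multiples of $b$ in $[1,D]$.

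Lemma 7(b) gives $B_k\le2D$. The MDP of Lemma 8 thus has $O(T^2)$ states, and $d_0\le3D\le T$. We claim that the excess $f_k(j)=L_k(j)-j$ satisfies

$$f_k(j)\ge j-3bk\qquad(0\le j\le D).\tag{10}$$

This holds for $k=0$. Assume it for $k-1$, put $\theta=3b(k-1)$, and let $p\in P_k$. Since $h\le H$ and $\gamma^b\le1/e$, the sum in Lemma 7(d) is at most $H$. Subtracting $\Phi(p)$ from that inequality and using (2), we find

$$H\bigl(f_k(p)+2\bigr)\ge\sum_{t=1}^p\gamma^{t-1}f_{k-1}(p-t)\ge\sum_{t=1}^\infty\gamma^{t-1}(p-t-\theta)=H(p-\theta-H).$$

The terms added in the infinite sum are negative. Hence $f_k(p)\ge p-\theta-H-2$, which also holds for $p=0$.

For general $j\le D$, round down to a multiple $p\ge j-b+1$ of $b$. Then

$$f_k(j)\ge f_k(p)\ge j-\theta-2b-1\ge j-3bk,$$

proving (10). In particular, $f_K(D)>0$. As $D\ge T/5$ and $b\le2H$, the duration is at least

$$K+1\ge D/(3b)\ge(1-\gamma)T/30.$$

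**Part 2: the logarithmic term.** If $H<\sqrt T$, Part 1 already gives a duration of at least $\sqrt T/30$. Otherwise, for large $T$, apply Theorem 1 with $n=\lfloor T^{1/6}\rfloor$. Here $1-\gamma\le n^{-3}$ and $d_0<n\le T$, and the duration is at least $\frac16\log_2T-O(1)$. For bounded $T$, any instance with a suboptimal $\pi_0$ and $d_0\le3$ suffices, after decreasing $c$. ∎

**Proof of Proposition 3.** Label the states modulo $n$, with $g=0$. A proper policy has a threshold $p$: it moves down at $1,\dots,p$ and up at $p+1,\dots,n-1$. Start from $p=0$. An optimal policy has $p\ge\lfloor(n-1)/2\rfloor$.

The greedy update is proper, because it strictly decreases the old distance at each step. At $x\ge p+2$, it compares $n-x+1$ with $n-x-1$ and moves up. The threshold therefore grows by at most one per round.

In a discounted run, the next policy is proper, so its path from $x=p+m$ goes straight down or straight up. Suppose that $m\ge1+2H\ln n$. At each step $t\le m-1$, the downward path is charged $n-x+t$ and the upward path $\max\{n-x-t,0\}$. These steps favor the upward path by at least $2$. The remaining steps of the upward path cost at most $\gamma^{m-1}n^2\le1$. So $x$ moves up, and the threshold grows by less than $1+2H\ln n$ per round. ∎

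## E Policy Improvement with Inexact Distances

We prove Theorem 4. Throughout, $\gamma=1$.

**Part 1: the upper bound.** Suppose that $\pi_k$ is proper, and let $J$ be the optimal cost for $w_k$. Following $\pi_k$ gives $J(s)\le\rho\Phi(d_k(s))$. Since $w_k\ge1$ away from $g$, the policy $\pi_{k+1}$ is proper.

We show by induction on $m=d_{k+1}(s)$ that $J(s)\ge\Phi(m)/\rho$ and $d_k(s)\ge m/\rho$. The case $m=0$ is trivial. Otherwise, let $s'$ be the successor of $s$ under $\pi_{k+1}$. Then

$$J(s)=w_k(s')+J(s')\ge\frac{m-1+\Phi(m-1)}{\rho}=\frac{\Phi(m)}{\rho}.$$

Hence $\Phi(m)\le\rho^2\Phi(d_k(s))$, and (3) completes the induction.

Comparison with a shortest path now gives $\Phi(m)/\rho\le J(s)\le\rho\,\alpha_k\Phi(d^*(s))$. By (3), $\alpha_{k+1}\le\rho\sqrt{\alpha_k}$. Iterating this inequality gives the stated bound.

**Part 2: the lower bound.** Choose positive integers $u<a<b$ with

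$$a<\rho u,\qquad b<\rho a,\qquad b/u>\beta.$$

Choose an integer $R$ with $(\rho a-b)R>\Phi(b)$, and put $x_i=R+ai$ and $z_i=R+bi$. Since $a<\rho u$, we can fix $i_0\ge1$ such that, for all $i\ge i_0$,

$$a+bx_i+\Phi(b)<\rho uz_i,\qquad\Phi(z_i+1)<\rho\Phi(z_i).\tag{11}$$

Put $v_i=z_{i_0}+u(i-i_0)$, and take $I\ge i_0$ so large that $z_I/v_I>\beta$.

The MDP has four corridors $F,A^0,A^1,M$, of heights $x_I,z_I,z_I,v_I$, each leading down to $g$. There are two kinds of exit:

- For $1\le i\le I$, height $z_i$ of each $A^\sigma$ has an exit to height $x_i-1$ of $F$.
- For $i_0\le i\le I$, height $v_i$ of $M$ has exits to height $z_i$ of $A^0$ and of $A^1$.

For $\sigma\in\{0,1\}$, let $\pi^\sigma$ take every exit from $A^{1-\sigma}$ and every exit from $M$ into $A^\sigma$, and move down elsewhere. From the top of $M$ it takes $z_I+1$ steps, while $v_I$ steps suffice. Both policies therefore have stretch greater than $\beta$.

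When the current policy is $\pi^\sigma$, use the exact distance on $A^{1-\sigma}$ and $\rho$ times the distance elsewhere. We check that every one-step deviation from $\pi^{1-\sigma}$ is strictly worse under these costs.

*Corridor $A^{1-\sigma}$.* Here $\pi^{1-\sigma}$ moves down. The charge at height $z_i+t$ is $x_i+t$ for $0\le t<b$. The cost $W_i$ from height $z_i$ thus satisfies $W_0=\Phi(R)$ and

$$W_{i+1}-W_i=bx_i+\Phi(b)<\rho ax_i\le\rho\bigl(\Phi(x_{i+1})-\Phi(x_i)\bigr).$$

For $i\ge1$, it follows that $W_i$ is less than the cost $\rho\Phi(x_i)$ of exiting.

*Corridor $A^\sigma$.* Here $\pi^{1-\sigma}$ takes every exit, and it pays $\rho\Phi(x_i)$ from height $z_i$, including for $i=0$. Moving down at $z_{i+1}$ instead costs

$$\rho\bigl(bz_i+\Phi(b)+\Phi(x_i)\bigr)>\rho\bigl(ax_i+\Phi(a)+\Phi(x_i)\bigr)=\rho\Phi(x_{i+1}).$$

*Corridor $M$.* At height $v_i$, the policy $\pi^{1-\sigma}$ exits into $A^{1-\sigma}$ and pays $E_i=x_i+W_i$. The other exit costs $\rho z_i+\rho\Phi(x_i)>E_i$.

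Charges in $A^{1-\sigma}$ never exceed the height, so $E_{i_0}\le\Phi(z_{i_0}+1)$. By (11), this is less than the cost $\rho\Phi(z_{i_0})$ of moving down at $v_{i_0}$.

For $i\ge i_0$, moving down at $v_{i+1}$ visits $u$ states of $M$, each charged at least $\rho z_i$, and then pays $E_i$. By (11), the total exceeds $a+bx_i+\Phi(b)+E_i=E_{i+1}$.

The MDP has no cycles outside $g$, so $\pi^{1-\sigma}$ is the unique minimizer. The run therefore alternates between $\pi^0$ and $\pi^1$ forever. ∎
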